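# How Much Can Slices Tell? Sharp Information Bounds for Sliced Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sliced regression (Wang and Xia, 2008, SR) uses the response only through a partition of the sample, and it ignores the order of the slices. We determine how much information about the central subspace such a partition contains. We consider $H$ slices of $m$ observations each, a known structural dimension, bounded predictors, and a smooth model whose conditional density is positive on the quantile scale. The linearity condition is not assumed. For fixed $m\ge2$, we find the semiparametric efficiency bound, show that it is strictly worse than the unsliced bound in every direction, and construct an estimator that attains it. If some inverse moment also has a positive derivative, the information lost per observation has exact order $H^{-2}+H/n$, where $n=mH$. At the optimal scale $H\asymp n^{1/3}$ we identify the limiting constant. It involves the error of recovering a random permutation from Gaussian noise.

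KEY WORDS: central subspace; local asymptotic normality; number of slices; semiparametric efficiency; sliced regression

## 1. INTRODUCTION

Slicing the response underlies sliced inverse regression (Li, 1991, SIR) and sliced average variance estimation (Cook and Weisberg, 1991, SAVE). Wang and Xia (2008, SR) combined it with minimum average variance estimation (Xia et al., 2002, MAVE) to estimate the central subspace (CS) exhaustively without the linearity condition. They suggested that the semiparametric efficiency of MAVE partly explains the accuracy of SR. They also observed that its error first falls and then rises with the number of slices $H$. They attributed the rise to the many local parameters, and left the choice of $H$ open for SR, SIR and SAVE alike.

The theory of thin slices has treated one estimator at a time. Under the linearity condition, SIR is $\sqrt n$-consistent with two observations per slice (Hsing and Carroll, 1992) and for a wide range of larger slices (Zhu and Ng, 1995). SAVE can be inconsistent when the slice size is fixed (Li and Zhu, 2007). Existing lower bounds, on the other hand, concern the unsliced data. These include the efficiency bound of Ma and Zhu (2013), which is the closest result to ours, and the minimax bounds of Lin et al. (2021) and Huang et al. (2023). None of these results separates the loss caused by slicing from the loss caused by a particular estimator.

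SR, SIR and SAVE share one property: relabelling the slices leaves the estimate unchanged. We bound all estimators with this property. Under conditions (C1)–(C3) below, and for slices of equal size, both ends of the trade-off seen by Wang and Xia are unavoidable. Thick slices hide where a response lies within its slice. Thin slices contain too few predictors to show where the slice itself lies. We compute the exact efficiency bound for a fixed slice size and attain it. We also find the number of slices that retains the most information, including its constant.

Section 2 presents the bounds and the estimator. Section 3 gives two examples, and Section 4 concludes. Proofs are in the appendices.

## 2. THE INFORMATION IN SLICED DATA

### 2.1. Model and Notations

Let $Y$ be a continuous response and $X\in\mathbb R^p$ a predictor, with $Y\perp\!\!\!\perp X\mid B_0^\top X$. The dimension $d<p$ of the CS is known. Following Ma and Zhu (2013), write a basis as $B=(I_d,\Theta^\top)^\top$ and put $\theta=\mathrm{vec}\,\Theta$. Let $V$ contain the last $p-d$ coordinates of $X$, and define
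$$U=B_0^\top X,\qquad \mu(U)=E(V|U),\qquad e=V-\mu(U),\qquad \Sigma(U)=\mathrm{cov}(V|U).$$

Slices depend only on ranks, so we take $Y$ uniform on $[0,1]$. Let $r(y,u)$ be its conditional density given $U=u$, and let $\ell(y,u)=\nabla_u\log r(y,u)$. Then $r(y,B_0^\top x)$ is also the density of $X$ given $Y=y$ with respect to the marginal law $P_X$. Write $z^{\otimes2}=zz^\top$. The letters $c,C$ denote positive constants that do not depend on $n$.

**(C1)** $X$ is supported on a compact convex set $\mathcal X$, on which its density is bounded away from zero and infinity.

**(C2)** The function $r$ is positive and $C^\infty$ on $[0,1]\times\mathbb R^d$, with $\int r(y,u)\,dy=1$ for every $u$. The function $\mu$ has a $C^\infty$ extension to $\mathbb R^d$. The matrix $E\,\ell(Y,U)^{\otimes2}$ is nonsingular.

**(C3)** For some bounded function $\phi$, the inverse moment $\bar\phi(y)=E\{\phi(U)|Y=y\}$ has a positive derivative on $[0,1]$.

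The last part of (C2) says that no column of $B_0$ is redundant. Condition (C3) is used only in Theorem 3.

Take $n=mH$ independent observations, with $m\ge2$. Slice $k$ consists of those with response ranks $(k-1)m+1,\dots,km$. Let $\Pi$ be the resulting *unordered* partition of $\{1,\dots,n\}$. A *sliced estimator* is any function of
$$\mathcal D=(X_1,\dots,X_n,\Pi).$$
When the grid points are sample quantiles, SR is a sliced estimator, and so are SIR and SAVE.

### 2.2. The Motivation

Put $\mathbf U=(U_1,\dots,U_n)$ and $\ell_i=\ell(Y_i,U_i)$. For unsliced data, the efficient score is $\ell\otimes e$ and the efficient information is $J=E\{\ell^{\otimes2}\otimes\Sigma(U)\}$ (Ma and Zhu, 2013). This score is realized by the submodel that fixes $P_X$ and has conditional density
$$r\big(y,\;B^\top x-(\Theta-\Theta_0)^\top\mu(B^\top x)\big).\tag{2.1}$$

**Proposition 1.** *Assume (C1) and (C2), and let $\bar\ell_i=E(\ell_i|\mathbf U,\Pi)$. The score of $\mathcal D$ in (2.1) at $\theta_0$ is $\sum_i\bar\ell_i\otimes e_i$. It is orthogonal to all scores of $\mathcal D$ for $r$ and $P_X$. Its covariance $nJ_{n,H}$ satisfies*
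$$J-J_{n,H}=E\{(\ell_1-\bar\ell_1)^{\otimes2}\otimes\Sigma(U_1)\}.\tag{2.2}$$

Thus $J_{n,H}$ is the efficient information per observation after slicing. The difficulty is that $\bar\ell_1$ depends on all the slices, because each of the $H$ positions is occupied exactly once.

For fixed $m$, we compare with an *ideal slice*. Draw $T$ uniformly from $[0,1]$, and then draw $X_1^*,\dots,X_m^*$ independently from the law of $X$ given $Y=T$. With $U_j^*=B_0^\top X_j^*$, their joint density relative to $P_X^m$ is $K(U_1^*,\dots,U_m^*)$, where
$$K(u_1,\dots,u_m)=\int_0^1\prod_{j=1}^m r(y,u_j)\,dy .$$
Define
$$S=\nabla_{u_1}\log K,\qquad J_m=E\{S(U_1^*,\dots,U_m^*)^{\otimes2}\otimes\Sigma(U_1^*)\}.$$

**Proposition 2.** *Under (C1) and (C2), $0\prec J_2\preceq J_3\preceq\cdots$, and $J_m\prec J$ for every $m\ge2$. Moreover, $ES^{\otimes2}$ is nonsingular.*

### 2.3. An Initial Estimate

For a function $f$ on $\mathcal X^m$, let $\mathbb P_nf$ be its average over the slices and over the orderings of their members. Let $\mathbb Q_n$ be the $m$-fold product of the empirical law of $X$. We estimate $\mathcal K(x_1,\dots,x_m)=K(B_0^\top x_1,\dots,B_0^\top x_m)$ by the least squares criterion for density ratios (Kanamori et al., 2009),
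$$\mathbb Q_nf^2-2\mathbb P_nf.\tag{2.3}$$
Let $\hat{\mathcal K}$ minimize (2.3) over polynomials of degree at most $N=\lceil n^\gamma\rceil$, where $\gamma>0$ is small.

Since $\nabla_{x_1}\log\mathcal K=B_0S$, outer products of gradients recover the CS, as in the first stage of SR. Split $\nabla_{x_1}\hat{\mathcal K}/\hat{\mathcal K}$ into its first $d$ coordinates $g_1$ and its remaining coordinates $g_2$. Set
$$\tilde\Theta=(\mathbb P_ng_2g_1^\top)(\mathbb P_ng_1g_1^\top)^{-1},\qquad \tilde B=(I_d,\tilde\Theta^\top)^\top .$$

### 2.4. The Refined Estimate

**Step 1.** Minimize (2.3) over polynomials $\tilde K$ of degree at most $N$ in $(\tilde B^\top x_1,\dots,\tilde B^\top x_m)$. Let $\tilde s(x_1,\dots,x_m)$ be $\nabla_{u_1}\tilde K/\tilde K$ evaluated at these arguments.

**Step 2.** Regress $V$ by least squares on polynomials of degree at most $N$ in $\tilde B^\top X$. Let $\tilde e(x)$ be the residual function.

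**Step 3.** With $\tilde\psi=\tilde s(x_1,\dots,x_m)\otimes\tilde e(x_1)$, put
$$\hat\theta=\tilde\theta+(\mathbb P_n\tilde\psi^{\otimes2})^{-1}\mathbb P_n\tilde\psi .$$

If any step is undefined, set $\hat\theta=0$.

### 2.5. Theoretical Results

Let $s_i$ be $S$ evaluated at $U_i$ followed by the other indices in its slice, and let $\Delta_n=n^{-1/2}\sum_is_i\otimes e_i$.

**Theorem 1.** *Assume (C1) and (C2), fix $m\ge2$, and let $H\to\infty$. Then $J_{n,H}\to J_m$. In the submodel (2.1), the log likelihood ratio of $\mathcal D$ at $\theta_0+h/\sqrt n$ against $\theta_0$ is*
$$h^\top\Delta_n-\tfrac12h^\top J_mh+o_p(1),\qquad \Delta_n\Rightarrow N(0,J_m).$$
*Consequently, the limit law of any regular sliced estimator is a convolution with $N(0,J_m^{-1})$. For every sliced estimator $\check\theta$ and every vector $a$,*
$$\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|\theta-\theta_0|\le R/\sqrt n}nE_\theta\{a^\top(\check\theta-\theta)\}^2\ \ge\ a^\top J_m^{-1}a .$$

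**Theorem 2.** *Assume (C1) and (C2), and fix $m\ge2$. If $\gamma$ is below a positive constant depending only on $p$ and $m$, then $\hat\theta$ is a regular sliced estimator and*
$$\sqrt n(\hat\theta-\theta_0)=J_m^{-1}\Delta_n+o_p(1)\Rightarrow N(0,J_m^{-1}).$$

Two observations per slice therefore suffice for exhaustive $\sqrt n$-estimation in these models, whatever $d$ is. By Proposition 2, however, no fixed slice size permits full efficiency.

We now let $m$ vary. Define
$$\lambda(y)=E[\{\partial_y\log r(y,U)\}^2|Y=y],\qquad W(y)=E[\{\partial_y\ell(y,U)\}^{\otimes2}\otimes\Sigma(U)|Y=y].$$
Condition (C3) implies $\lambda>0$. Let $\pi$ be a uniform random permutation of $(1,\dots,L)$, and let $Z\sim N(0,I_L)$ be independent of it. Put
$$M_L(\tau)=E\,\mathrm{var}(\pi_1\mid\pi+\sqrt\tau Z),\qquad M(\tau)=\lim_{L\to\infty}M_L(\tau).$$
The limit exists; see Appendix D.

**Theorem 3.** *Assume (C1)–(C3). Fix $a\ne0$, let $n=mH\to\infty$, and write $\mathcal L=a^\top(J-J_{n,H})a$.*

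*(i) For all sufficiently large $n$, uniformly in $H$,*
$$c(H^{-2}+H/n)\le\mathcal L\le C(H^{-2}+H/n).$$

*(ii) If $H/n^{1/3}\to t\in(0,\infty)$, then*
$$n^{2/3}\mathcal L\to\Psi(t)=\frac1{t^2}\int_0^1a^\top W(y)a\,\Big\{\frac1{12}+M\Big(\frac{t^3}{\lambda(y)}\Big)\Big\}\,dy .$$

*(iii) The function $\Psi$ attains a positive minimum $\Psi_*$, and $\liminf n^{2/3}\mathcal L\ge\Psi_*$ for every choice of $H$. Moreover, $n^{2/3}\mathcal L\to\Psi_*$ if and only if $H/n^{1/3}$ approaches the set of minimizers of $\Psi$.*

**Remark 2.1.** The term $1/12$ is the variance of the position of a response within its slice. The term $M(\tau)$ measures uncertainty about the position of the slice. Locating each slice separately by an efficient unbiased estimate would give $\tau$ in its place. That is the wrong constant: rounding the coordinates of $\pi+\sqrt\tau Z$ shows that $M(\tau)\le Ce^{-1/(8\tau)}$ for $\tau\le1$. The optimal $H$ lies at the scale where the predictors cease to reveal the order of the slices.

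## 3. EXAMPLES

**Example 1.** Let $X$ have a smooth positive density on a cube, and let $U$ be its first $d$ coordinates. Then $\mu$ is smooth and in general nonlinear. Let the response be $Y^\circ=g(U)+\varepsilon$, where $\varepsilon$ is an independent standard logistic error, $g$ is $C^\infty$, and $E\{\nabla g(U)\}^{\otimes2}$ is nonsingular. The variable $1/(1+\exp(-Y^\circ))$ has conditional density
$$\exp(g)/\{z+(1-z)\exp(g)\}^2,\qquad 0\le z\le1 .$$
This is smooth and positive, so (C2) holds after the quantile transformation. Its logarithmic derivative in $z$ is strictly increasing in $g$, so (C3) holds with $\phi=g$. All three theorems thus apply to symmetric links, such as the one in Example 2 of Wang and Xia (2008), with this design and error law.

**Example 2.** Let $X$ be uniform on $[-1,1]^2$, let $U$ be its first coordinate, and take $r(y,u)=1+\kappa(2y-1)u$ for $|u|\le1$. As $\kappa\to0$ with $m$ fixed,
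$$\ell=\kappa(2y-1)+O(\kappa^2),\qquad S=\tfrac13\kappa^2(u_2+\dots+u_m)+O(\kappa^3).$$
Hence $J_m/J\sim(m-1)\kappa^2/9$. For every fixed slice size, the efficiency of the best sliced estimator can be arbitrarily close to zero.

## 4. CONCLUDING REMARKS

The rise in error for large $H$ has a cause that no improvement of the smoother can remove. A criterion that sums over disjoint slice indicators discards their order. Methods that retain the order, for instance through cumulative indicators, are not subject to our bounds.

The results have three limits. First, (C1) and (C2) exclude unbounded predictors and additive normal errors, and we have not tried to minimize the smoothness required. Second, equal slice sizes matter, since unequal sizes can reveal order. Third, Theorem 3 concerns Fisher information. It does not give the second-order risk of a particular estimator, which would also reflect the cost of smoothing.

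## APPENDIX A. PROOFS OF PROPOSITIONS 1 AND 2

The score of a statistic is the conditional mean of the full score. The responses are independent of the $V_i$ given $\mathbf U$, so $E(\ell_i|\mathcal D)=\bar\ell_i$. Given $(\mathbf U,\Pi)$, the $e_i$ are independent and centered, with covariances $\Sigma(U_i)$. This gives the score and (2.2). Scores for $r$ are functions of $(\mathbf U,\Pi)$ and are therefore orthogonal to it. Scores for $P_X$ are functions of the predictors, and they are orthogonal to it because $E(\bar\ell_i|X_1,\dots,X_n)=0$. This proves Proposition 1.

Write $a=\mathrm{vec}\,A$. Since $X$ has a density, $\Sigma(U)\succ0$ almost surely. Hence, for a random vector $z$, we have $a^\top E\{z^{\otimes2}\otimes\Sigma(U)\}a=0$ only if $Az=0$ almost surely. Also, since $E(\ell|U)=0$, condition (C2) gives
$$A\ell(y,u)\text{ does not depend on }y\text{ for }u\in B_0^\top\mathcal X\quad\Longrightarrow\quad A=0.\tag{A.1}$$

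Differentiating $K$ shows that $S=E\{\ell(T,U_1^*)|U_1^*,\dots,U_m^*\}$. Thus $J_m$ and $ES^{\otimes2}$ increase with $m$, and $J_m\preceq J$. The posterior density of $T$ is positive, so $a^\top(J-J_m)a=0$ forces $A=0$ by (A.1).

Finally, let $m=2$ and suppose $AS=0$ almost surely. Then $A\nabla_{u_1}K$ vanishes on $(B_0^\top\mathcal X)^2$. Differentiating in $u_2$ and setting $u_1=u_2=u$ gives $\int\{A\nabla_ur(y,u)\}^{\otimes2}dy=0$. Hence $A=0$, which proves both nonsingularity claims. ∎

## APPENDIX B. PROOF OF THEOREM 1

Let $\mathbf y$ be the vector of ordered responses, and put $\eta_i=\ell_i-s_i$. These variables are bounded. Given $\mathbf y$, the predictors in different slices are independent, and $\max_i|y_{(i)}-i/n|\to0$ in probability. It follows that averages over slices of bounded functions, Lipschitz in the responses, converge in probability to their means for an ideal slice.

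**Step 1: the other slices are uninformative.** We show that
$$E(\eta_1|\mathbf U,\Pi)\to0,\qquad E(\eta_1\eta_2^\top|\mathbf U,\Pi)\to0\qquad\text{in }L^1.\tag{B.1}$$
Statements of this type occur in compound decision theory (Greenshtein and Ritov, 2009). We use the mixture decomposition of Balle et al. (2019).

Condition on $\mathbf y$ and on the event that observations 1 and 2 lie in different slices. That event has probability tending to one. The positions $(k,l)$ of their slices are uniform on distinct pairs. Let $O$ be the unordered collection of index vectors of the other slices. By exchangeability, the labels of their members carry no information. Given $(k,l)$, the collection $O$ is independent of the two chosen slices. It consists of independent draws from densities $q_j$, $j\ne k,l$, relative to $Q=P_U^m$, where $c\le q_j\le C$.

Changing $(k,l)$ replaces at most two of these densities. Consider one replacement. Write each of the other $H-3$ laws as a mixture giving weight $c$ to $Q$, and reveal the draws from the remaining components. There remain $G\sim\mathrm{Bin}(H-3,c)$ draws from $Q$, shuffled with one draw from a density $q\le C$. Their density relative to $Q^{G+1}$ is the average of $q$ over the $G+1$ coordinates. Its $L^2$ distance from 1 is at most $C(G+1)^{-1/2}$. The replacement therefore changes the law of $O$ by $O(H^{-1/2})$ in total variation.

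Thus the joint law of $O$ and the two chosen slices, including their responses, is within $O(H^{-1/2})$ of a product law. Dropping $O$ from the conditioning changes conditional means of bounded functions of those two slices by $O(H^{-1/2})$ in $L^1$. Once $O$ is dropped, the conditional means of $\eta_1$ and $\eta_1\eta_2^\top$ are ratios of Riemann sums over $(k,l)$. They converge uniformly to their values for two independent ideal slices, which are zero. Averaging over $\mathbf y$ proves (B.1). In particular, $\bar\ell_1-s_1\to0$ in $L^2$, and $J_{n,H}\to J_m$.

**Step 2: the likelihood ratio.** Let $R_n=n^{-1/2}\sum_i\eta_i\otimes e_i$. The submodel is smooth with positive conditional densities, so the likelihood ratio of the full data is
$$\exp\{h^\top(\Delta_n+R_n)-h^\top Jh/2\}+o_p(1).\tag{B.2}$$
Both the likelihood ratio and the exponential have bounded second moments. The remainder therefore tends to zero in $L^1$. The likelihood ratio of $\mathcal D$ is the conditional mean of (B.2) given $\mathcal D$.

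We evaluate it by the two-copy device of Hoeffding (1952). Draw a conditionally independent copy of the responses given $\mathcal D$, and use it to define $\eta_i'$ and $R_n'$. Its conditional law depends only on $(\mathbf U,\Pi)$. Given $\mathbf U$ and both sets of responses, the $e_i$ are still independent, centered and bounded.

The conditional covariance of $R_n$ and $R_n'$ is $n^{-1}\sum_i\eta_i\eta_i'^\top\otimes\Sigma(U_i)$. Each entry has second moment at most
$$C/n+CE|E(\eta_1\eta_2^\top|\mathbf U,\Pi)|\to0 .$$
The other covariance blocks are averages over slices. The conditional Lindeberg theorem gives
$$(\Delta_n,R_n,R_n')\Rightarrow N\{0,\mathrm{diag}(J_m,J-J_m,J-J_m)\}.$$
All exponential moments are bounded, by Hoeffding's lemma. Hence the first two moments of $E\{\exp(h^\top R_n)|\mathcal D\}$ converge to $b$ and $b^2$, where $b=\exp\{h^\top(J-J_m)h/2\}$. This conditional mean thus converges to $b$ in probability, and (B.2) gives the stated expansion. The remaining claims are the convolution and local asymptotic minimax theorems (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5). ∎

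## APPENDIX C. PROOF OF THEOREM 2

Let $P$ be the law of an ideal slice, let $Q=P_X^m$, and put $k=mp$.

**Step 1: preliminary bounds.** We have
$$\sup_{\|f\|_{C^k}\le1}\{|(\mathbb P_n-P)f|+|(\mathbb Q_n-Q)f|\}=O_p(n^{-1/2}).\tag{C.1}$$
Indeed, this class has sup-norm entropy $O(1/\epsilon)$ at radius $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Given $\mathbf y$, Hoeffding's inequality and chaining bound $\mathbb P_nf-E(\mathbb P_nf|\mathbf y)$ at the stated rate. Smoothness of $r$ gives
$$|E(\mathbb P_nf|\mathbf y)-Pf|\le C\|f\|_\infty\{n^{-1}+\max_i|y_{(i)}-i/n|\}.$$
For $\mathbb Q_n$, replace one empirical factor at a time and apply the same entropy bound.

On a convex body, polynomials of degree at most $N$ satisfy $\|\nabla g\|_\infty\le CN^2\|g\|_\infty$ (Wilhelmsen, 1974). Thus $|g|$ exceeds half its maximum on a subset of $\mathcal X^m$ of volume at least $cN^{-2mp}$. Iterating the gradient inequality and summing the Taylor series yields
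$$\|g\|_*\le CN^{C_0}\|g\|_{L^2(Q)}.\tag{C.2}$$
Here $\|\cdot\|_*$ is the $C^{k+3}$ norm on the $N^{-2}$-neighbourhood of $\mathcal X^m$, and $C_0$ depends only on $p$ and $m$.

Write $\epsilon_n=N^{C_0}n^{-1/2}$, allowing $C_0$ to increase finitely many times. Choose $\gamma$ so that finally $\epsilon_n=o(n^{-1/4})$ and $\epsilon_n=o(N^{-2})$. On a cube, a $C^\infty$ function has polynomial approximations whose error in any fixed $C^j$ norm is smaller than every power of $1/N$. These errors are negligible.

**Step 2: the fitted functions.** Suppose a space used in (2.3) contains $f_0$ with $\|f_0-\mathcal K\|_*=O_p(\epsilon_n)$. If $f_0+g$ is the minimizer, the normal equations give
$$\mathbb Q_ng^2=\mathbb P_ng-\mathbb Q_n(f_0g).$$
Since $Pg=Q(\mathcal Kg)$, (C.1) and (C.2) imply $\|g\|_*=O_p(\epsilon_n)$. This applies first to $\hat{\mathcal K}$. As $\mathcal K\ge c$ and $ES^{\otimes2}\succ0$, we obtain
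$$\Gamma:=\tilde\Theta-\Theta_0=O_p(\epsilon_n).$$
It then applies to $\tilde K$, with $f_0$ a polynomial approximation of $K$ evaluated at the estimated indices. Hence $\tilde s-S=O_p(\epsilon_n)$ in $C^{k+2}$ on the enlarged domain, where $S$ is regarded as a function of $(x_1,\dots,x_m)$.

For a point $x$ whose last $p-d$ coordinates are $v$, put $x^\circ=x-(\Gamma^\top v,0)$. Then $\tilde B^\top x^\circ=B_0^\top x$. If $g$ is a polynomial in $\tilde B^\top x$, then $g(X^\circ)$ is a function of $U$. Treating $g$ and $\Gamma$ as fixed in the expectation,
$$|E\{g(X)e\}|=|E[\{g(X)-g(X^\circ)\}e]|\le C|\Gamma|\,\|g\|_* .$$
Compare the regression of $V$ with a polynomial approximation of $\mu(\tilde B^\top x)$. Its normal equations, the last bound, (C.1) and (C.2) give $\|\tilde e-e\|_*=O_p(\epsilon_n)$.

**Step 3: the refinement.** Put $\psi=S\otimes e_1$. The identity $\int K(u_1,\cdot)\,dP_U^{m-1}=1$ holds for every $u_1$. Differentiating it shows that, under $P$,
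$$E(S|X_1)=0,\qquad E(\partial_{u_1}S|X_1)=-E(S^{\otimes2}|X_1).$$
The first equality gives $P\tilde\psi=P(\tilde s\otimes e_1)+O_p(\epsilon_n^2)$. By Taylor's formula,
$$\tilde s(x_1,\dots,x_m)=\tilde s(x_1^\circ,\dots,x_m^\circ)+\sum_j(\partial_{u_j}S)\Gamma^\top v_j+O_p(\epsilon_n^2).$$
The first term depends only on the true indices. It and the terms with $j\ne1$ are orthogonal to $e_1$. Therefore
$$P\tilde\psi=E\{\partial_{u_1}S\otimes\Sigma(U_1)\}\mathrm{vec}\,\Gamma+O_p(\epsilon_n^2)=-J_m(\tilde\theta-\theta_0)+O_p(\epsilon_n^2).$$
By (C.1),
$$\mathbb P_n\tilde\psi=\mathbb P_n\psi+P\tilde\psi+o_p(n^{-1/2}),\qquad \mathbb P_n\tilde\psi^{\otimes2}=J_m+O_p(\epsilon_n).$$
Since $\sqrt n\,\mathbb P_n\psi=\Delta_n$, the expansion follows.

The score of a smooth submodel in which $\theta$ has derivative $h$ is the sum of $h^\top(\ell\otimes e)$, a function of $(Y,U)$, and a function of $X$. Conditioning on all $(Y_i,U_i)$ shows that its normalized sum and $\Delta_n$ are jointly asymptotically normal, with covariance $J_mh$. Le Cam's third lemma gives regularity. ∎

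## APPENDIX D. PROOF OF THEOREM 3

Put $\zeta(y,X)=a^\top\{\ell(y,U)\otimes e\}$, $\zeta_i=\zeta(Y_i,X_i)$ and $w(y)=a^\top W(y)a$. By (2.2),
$$\mathcal L=E\,\mathrm{var}(\zeta_i|\mathcal D)\quad\text{for every }i.\tag{D.1}$$
By (A.1) and continuity, $|\partial_y\zeta|\ge c$ on $I\times\mathcal X_0$, for some interval $I$ and some set $\mathcal X_0$ of positive probability.

### D.1. Part (i)

For the upper bound, average $\phi(U_i)$ over the slice of observation 1, project onto the range of $\bar\phi$, and apply $\bar\phi^{-1}$. Call the result $\hat y$. Given the responses, the average has variance $O(1/m)$. The range of the responses in a slice has second moment $O(H^{-2})$. Thus $E(\hat y-Y_1)^2\le C(m^{-1}+H^{-2})$. Predicting $\zeta_1$ by $\zeta(\hat y,X_1)$ proves the bound.

For the lower bound, first reveal $Y_2,\dots,Y_n$ and the position of the slice of observation 1. The revealed responses determine a partition of $[0,1]$ into intervals $I_1,\dots,I_H$, and we learn which one contains $Y_1$. On that interval its conditional density is proportional to $r(y,U_1)$. Hence
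$$\mathcal L\ge cE\sum_k|I_k\cap I|^3\ge c|I|^3H^{-2}.$$

It remains to prove $\mathcal L\ge c/m$ when $H\ge\sqrt m$. We argue along subsequences. For bounded $m$, use Theorem 1 and Proposition 2. Suppose $m\to\infty$. Let $j=\lceil H/\sqrt m\rceil$, and take $k$ with $k/H$ in the middle third of $I$.

Let $\sigma$ exchange the responses of ranks $l$ and $l+jm$, for every rank $l$ in slice $k$. This involution preserves Lebesgue measure, the data $\mathcal D$, and the set $A_k$ of observations in slices $k$ and $k+j$. Put $q=\prod_ir(Y_i,U_i)$. Since $(z-b)^2+(z-b')^2\ge(b-b')^2/2$,
$$E\sum_{i\in A_k}\{\zeta_i-E(\zeta_i|\mathcal D)\}^2\ge\frac14E\Big[\min\Big(1,\frac{q\circ\sigma}q\Big)\sum_{i\in A_k}(\zeta_i\circ\sigma-\zeta_i)^2\Big].\tag{D.2}$$

By the exponential representation of uniform spacings, all exchanged responses move by $\{1+o_p(1)\}j/H\asymp m^{-1/2}$. Given such responses, $\log(q\circ\sigma/q)$ is a sum of $2m$ independent terms, each of size $O(m^{-1/2})$ and mean $O(m^{-1})$. It is therefore $O_p(1)$. With probability tending to one, at least $cm$ members of $A_k$ have predictors in $\mathcal X_0$, and each contributes at least $c/m$ to the last sum. So (D.2) is at least $c$, uniformly in $k$. Each slice occurs in at most two sets $A_k$. Summing over $k$ gives $n\mathcal L\ge cH$.

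### D.2. Part (ii)

**Step 1: two properties of $M_L$.** Clearly $M_L(\tau)\le\tau$. Revealing which entries of a permutation of length $L+L'$ are at most $L$ shows that $LM_L(\tau)$ is superadditive. Hence $M_L(\tau)$ converges.

Set $\rho=1-L^{-3/4}$. For large $L$,
$$M_L(\tau/\rho)\le M_L(\tau)+C\tau L^{-1/4}.\tag{D.3}$$
To see this, project the Bayes estimate of $\pi$ for variance $\tau$ onto the ball of radius $2\sqrt{L\tau}$ about the observation. If $\pi$ is in the ball, projection does not increase the loss, and the loss per coordinate is at most $16\tau$. The complementary event contributes $O(\tau e^{-cL})$ under either variance. The two Gaussian noise laws are at total variation distance $O\{\sqrt L(1-\rho)\}=O(L^{-1/4})$. This proves (D.3).

**Step 2: blocks and the lower bound.** Fix $L$, and group the slices into blocks of $L$ consecutive slices. The incomplete last block has probability $O(L/H)$ and is negligible below. Note that $H^2/m\to t^3$, and put $\tau(y)=t^3/\lambda(y)$.

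Consider block $b$, with $y_0=(b-1)L/H\to y$. In its *ideal version*, $\pi$ is a uniform permutation, and the $j$th listed slice contains $m$ independent responses $y_0+(\pi_j-\xi)/H$, with each $\xi$ uniform on $[0,1]$. Predictors are drawn from their conditional laws.

In both the actual and the ideal block, the response of overall rank $l$ is within $O(n^{-1/2})$ of $l/n$ in $L^4$. Match the responses by rank. The squared Hellinger distance between the conditional laws of the two sets of predictors then has mean $O(Lm/n)=o(1)$. We may thus couple the blocks so that their predictors and partitions agree with probability tending to one, while matched responses differ by $o(1/H)$ in $L^4$. The ideal block can be taken independent of all observations outside the actual block.

Suppose that a fraction $\alpha+o_p(1)$ of the predictors in each ideal slice is observed, excluding one target observation. Relative to $P_X$, each has density
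$$r(y_0,u)\{1+H^{-1}(\pi_j-\tfrac12)\partial_y\log r(y_0,u)+O(H^{-2})\}.$$
The remainder in braces has mean zero under $r(y_0,\cdot)$. By Taylor expansion and the central limit theorem, the likelihood ratios for $\pi$ converge jointly to those for observing $\pi+\{\tau(y)/\alpha\}^{1/2}Z$. There are finitely many permutations, so the posterior probabilities converge in law too. The target's $\xi$ is independent and has variance $1/12$. The mean posterior variance of $H$ times the target response therefore tends to
$$1/12+M_L\{\tau(y)/\alpha\}.\tag{D.4}$$
Observing the target's own predictor changes its posterior density by a factor $1+O(L/H)$. For the target $H\zeta_i$, linearization thus multiplies (D.4) by $w(y)$.

In the actual sample, reveal the block containing observation 1 and all responses outside it. This can only decrease (D.1). After centering at $\zeta(y_0,X_1)$, the scaled ideal target is bounded, so predictions may be truncated and transferred through the coupling. Averaging over blocks with $\alpha=1$ gives
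$$\liminf H^2\mathcal L\ge\int_0^1w(y)[1/12+M_L\{\tau(y)\}]\,dy.\tag{D.5}$$

**Step 3: the block labels have little entropy.** List the slices by their smallest observation labels, and let $\mathbf b$ record the block of each. Put $\mathcal F_i=\sigma(\Pi,U_1,\dots,U_{i-1})$.

Compute $\hat y$ for each slice as in Section D.1, using only the first $\lfloor n/2\rfloor$ observations. A given slice contains at least $m/4$ of them, except with probability $O(e^{-cm})$. For the slice in position $k$, it follows that $E(H\hat y-k)^2\le C$. Guess its block to be $\lceil H\hat y/L\rceil$. By Chebyshev's inequality, the expected number of slices placed on the wrong side of a given block boundary is at most $C$.

The integer error of the guess, for a randomly chosen slice, therefore has mean absolute value at most $C/L$. Its entropy is at most $C(\log L)/L$. Subadditivity and concavity of entropy give
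$$\mathrm{Ent}(\mathbf b|\mathcal F_i)\le CH(\log L)/L,\qquad i>n/2,\tag{D.6}$$
where $C$ does not depend on $L$.

**Step 4: the upper bound.** We remove the block labels by a chain rule argument of the kind used by Montanari (2008). Take $L$ large enough that $\rho>1/2$. The conditional mutual informations $\mathrm{MI}(\mathbf b;U_i|\mathcal F_i)$, summed over $i>\rho n$, are bounded by (D.6). For some such $i$, therefore,
$$\mathrm{MI}(\mathbf b;U_i|\mathcal F_i)\le Cm^{-1}L^{-1/4}\log L .$$

Define
$$\check y=\bar\phi^{-1}[E\{\phi(U_i)|\mathcal F_i\}],\qquad \check y_{\mathbf b}=\bar\phi^{-1}[E\{\phi(U_i)|\mathcal F_i,\mathbf b\}].$$
Given $Y_i$, the predictor $X_i$ is independent of $(\mathcal F_i,\mathbf b)$. Thus $\phi(U_i)$ may be replaced by $\bar\phi(Y_i)$ in both definitions. Pinsker's inequality gives
$$H^2E(\check y-\check y_{\mathbf b})^2\le CL^{-1/4}\log L.\tag{D.7}$$

The point $y_0$ for the block of observation $i$ is determined by $(\Pi,\mathbf b)$, and $Y_i-y_0=O(L/H)$ in $L^4$. For fixed $L$, Taylor expansion gives $\check y_{\mathbf b}=E(Y_i|\mathcal F_i,\mathbf b)+O(H^{-2})$ in $L^2$. Consequently,
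$$H^2E\{\zeta(\check y_{\mathbf b},X_i)-\zeta_i\}^2=H^2E\{w(y_0)\,\mathrm{var}(Y_i|\mathcal F_i,\mathbf b)\}+o(1).$$
Bound the right side by applying the ideal block's Bayes rule to the first $\lfloor\rho n\rfloor$ observations. Its scaled error has bounded fourth moment, so the coupling and (D.4) apply with $\alpha=\rho$. The upper limit is at most
$$\int_0^1 w(y)[1/12+M_L\{\tau(y)/\rho\}]\,dy .$$

Now $\zeta(\check y,X_i)$ is a function of $\mathcal D$. By (D.1), (D.3), (D.7) and the triangle inequality in $L^2$,
$$\limsup H^2\mathcal L\le\int_0^1w(y)[1/12+M_L\{\tau(y)\}]\,dy+\delta_L,$$
where $\delta_L\to0$ as $L\to\infty$. Let $L\to\infty$ here and in (D.5). Dominated convergence proves (ii).

### D.3. Part (iii)

Every $t>0$ is the limit of $H/n^{1/3}$ along some sequence, and (ii) holds along every such sequence. A diagonal argument therefore shows that $\Psi$ is continuous. By (i), $\Psi(t)\ge c(t^{-2}+t)$, so $\Psi$ attains a positive minimum. Part (i) also gives $n^{2/3}\mathcal L\to\infty$ whenever $H/n^{1/3}$ tends to zero or infinity. The remaining claims follow from (ii) by passing to subsequences. ∎

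## REFERENCES

Balle, B., Bell, J., Gascón, A., and Nissim, K. (2019), "The privacy blanket of the shuffle model," *Advances in Cryptology – CRYPTO 2019*.

Cook, R. D. and Weisberg, S. (1991), "Discussion of 'Sliced inverse regression for dimension reduction'," *Journal of the American Statistical Association*, 86, 328–332.

Greenshtein, E. and Ritov, Y. (2009), "Asymptotic efficiency of simple decisions for the compound decision problem," *IMS Lecture Notes–Monograph Series*, 57, 266–275.

Hoeffding, W. (1952), "The large-sample power of tests based on permutations of observations," *The Annals of Mathematical Statistics*, 23, 169–192.

Hsing, T. and Carroll, R. J. (1992), "An asymptotic theory for sliced inverse regression," *The Annals of Statistics*, 20, 1040–1061.

Huang, D., Tian, S., and Lin, Q. (2023), "On the structural dimension of sliced inverse regression," arXiv:2305.04340.

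Kanamori, T., Hido, S., and Sugiyama, M. (2009), "A least-squares approach to direct importance estimation," *Journal of Machine Learning Research*, 10, 1391–1445.

Li, K.-C. (1991), "Sliced inverse regression for dimension reduction," *Journal of the American Statistical Association*, 86, 316–327.

Li, Y. and Zhu, L.-X. (2007), "Asymptotics for sliced average variance estimation," *The Annals of Statistics*, 35, 41–69.

Lin, Q., Li, X., Huang, D., and Liu, J. S. (2021), "On the optimality of sliced inverse regression in high dimensions," *The Annals of Statistics*, 49, 1–20.

Ma, Y. and Zhu, L. (2013), "Efficient estimation in sufficient dimension reduction," *The Annals of Statistics*, 41, 250–268.

Montanari, A. (2008), "Estimating random variables from random sparse observations," *European Transactions on Telecommunications*, 19, 385–403.

van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

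Wang, H. and Xia, Y. (2008), "Sliced regression for dimension reduction," *Journal of the American Statistical Association*, 103, 811–821.

Wilhelmsen, D. R. (1974), "A Markov inequality in several dimensions," *Journal of Approximation Theory*, 11, 216–220.

Xia, Y., Tong, H., Li, W. K., and Zhu, L.-X. (2002), "An adaptive estimation of dimension reduction space," *Journal of the Royal Statistical Society, Series B*, 64, 363–410.

Zhu, L.-X. and Ng, K. W. (1995), "Asymptotics of sliced inverse regression," *Statistica Sinica*, 5, 727–736.
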